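\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\allowdisplaybreaks[3]

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\upperLambda}{\overline{\Lambda}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Jeffreys's law for general games of prediction:\\
  necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Jeffreys's law says that two predictors who keep disagreeing
  cannot both be good.
  Dawid and Vovk distinguished three levels of this law
  and gave examples of each.
  We determine exactly when each level holds,
  for every game of prediction with real-valued losses
  and a closed superprediction set.
  Apart from an explicit condition on the way disagreement is measured,
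  levels 1 and 2 are both equivalent to convexity of the game,
  and level 3 is equivalent to perfect mixability.
\end{abstract}

\section{Introduction}

A \emph{Jeffreys theorem}, in the terminology of Dawid and Vovk \cite{DV},
asserts that a sceptic can greatly outperform one of two predictors
unless their predictions merge.
Dawid and Vovk suggest that the strength of the available Jeffreys theorems
is governed by how convex the game is.
This paper turns their suggestion into a criterion.

Section~\ref{sec:criteria} recalls the three levels
and states the criterion, Theorem~\ref{thm:main}.
The outcome space is arbitrary,
and the loss function need not be bounded or smooth.
The theorem settles the two cases left undecided among the examples of \cite{DV}:
the absolute-loss game has a level 2 Jeffreys theorem,
and the unbounded square-loss game has no level 3 one.

Section~\ref{sec:mixtures} contains three lemmas
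on exponential mixtures of superpredictions.
One of them shows that perfect mixability is a local property,
which is what allows us to treat unbounded losses.

Levels 1 and 2 are the subject of Section~\ref{sec:level-2}.
We show that in a convex game the sceptic can force an unbounded advantage
precisely when a certain series diverges.
We bound his advantage from below in terms of the partial sums of the series,
and for the absolute-loss game
an integral test describes exactly which such bounds are attainable.

In Section~\ref{sec:level-3} we prove that level 3 requires perfect mixability.
With three or more predictors, even level 1 requires it.

The study of merging of opinions goes back at least to Blackwell and Dubins \cite{BD},
and the law was named by Dawid \cite{D84}.
Game-theoretic versions for probability forecasts can be found
in \cite{V09}, \cite[Section~10.7]{SV}, and \cite{V23};
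related results for Bregman divergences and strictly proper scoring rules
are in \cite{V06}.
For general games, the strongest results we know of are those of \cite{DV}.
They are a level 1 theorem for convex games (stated in terms of realized losses),
a level 2 theorem in terms of divergences (which vanish for the absolute loss),
a passage from level 1 to level 3 for perfectly mixable games,
and the failure of level 3 for the bounded absolute-loss game.
We reuse their passage to level 3,
together with its device of securing a gain by copying a predictor.
Our two convexity conditions are known from a different problem,
that of competing with the best expert.
There perfect mixability corresponds to constant regret
\cite{V98,V01,MW},
and convexity to sublinear regret \cite{KV}.
The basic strategy in Section~\ref{sec:level-2} is exponential weighting
with a negative learning rate.
For linear losses, its analysis at a single scale is close to
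Gofer and Mansour's lower bounds on regret in terms of quadratic variation \cite{GM};
see also the pathwise Davis inequality of \cite{BS}.

\section{Criteria and examples for Jeffreys theorems}
\label{sec:criteria}

We use the framework of \cite{DV}.
A \emph{game of prediction} $(\Omega,\Gamma,\ell)$ consists of
non-empty sets $\Omega$ of outcomes and $\Gamma$ of predictions
and a loss function $\ell:\Omega\times\Gamma\to\bbbr$.
Infinite losses are not considered in this paper.
At each step $n=1,2,\ldots$ the following moves are made in order,
each in full view of all players:
\begin{enumerate}
\item
  Predictors 1 and 2 choose $\gamma_n^{[1]},\gamma_n^{[2]}\in\Gamma$;
\item
  Sceptic chooses $\tilde\gamma_n\in\Gamma$;
\item
  Nature chooses $\omega_n\in\Omega$.
\end{enumerate}
Nature and the Predictors together are Sceptic's \emph{opponents}.
Write $L_N^{[k]}$ and $\tilde L_N$ for the total losses
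of Predictor $k$ and Sceptic over the first $N$ steps.
Sceptic's \emph{advantages} are
\[
  R_N^{[k]}:=L_N^{[k]}-\tilde L_N,
  \qquad
  R_N:=\max\bigl(R_N^{[1]},R_N^{[2]}\bigr).
\]

The \emph{canonical prediction} corresponding to $\gamma$
is the function $\lambda:=\ell(\cdot,\gamma)$.
Indices carry over, so that $\lambda_k$, $\lambda_n^{[k]}$, $\tilde\lambda_n$
correspond to $\gamma_k$, $\gamma_n^{[k]}$, $\tilde\gamma_n$.
Operations on functions and inequalities between them are pointwise.
A function $f:\Omega\to\bbbr$ is a \emph{superprediction}
if $f\ge\lambda$ for some canonical prediction $\lambda$,
and $\upperLambda$ is the set of superpredictions.
For $\eta\ne0$ and $p\in[0,1]$ put
\[
  M_p^{\eta}(f,g):=-\frac1\eta\ln\bigl(pe^{-\eta f}+(1-p)e^{-\eta g}\bigr).
\]
The game is \emph{convex} if $\upperLambda$ is convex.
It is \emph{perfectly mixable} if there is $\eta>0$ such that
$M_p^{\eta}(f,g)\in\upperLambda$ for all $f,g\in\upperLambda$ and $p\in[0,1]$.
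By Jensen's inequality, perfectly mixable games are convex.

Call the game \emph{closed} if $\upperLambda\ne\bbbr^{\Omega}$
and every real-valued pointwise limit of a sequence of superpredictions
is a superprediction.
This is our only regularity assumption.
A \emph{distance} is any function $\rho:\Gamma^2\to[0,\infty)$
such that $\rho(\gamma_1,\gamma_2)>0$ whenever $\lambda_1\ne\lambda_2$.
With $\rho_n:=\rho(\gamma_n^{[1]},\gamma_n^{[2]})$ and $1/0:=\infty$,
the statements of \emph{levels} 1, 2, and 3 are, respectively,
\begin{gather}
  \max(1/\rho_N,R_N)\to\infty,
  \label{eq:level-1}\\
  \rho_N\to0
  \quad\text{or}\quad
  R_N\to\infty,
  \label{eq:level-2}\\
  \rho_N\to0
  \quad\text{or}\quad
  R_N^{[1]}\to\infty
  \quad\text{or}\quad
  R_N^{[2]}\to\infty.
  \label{eq:level-3}
\end{gather}
Clearly (\ref{eq:level-3}) implies (\ref{eq:level-2}),
which implies (\ref{eq:level-1}).
The \emph{strong forms} of (\ref{eq:level-2}) and (\ref{eq:level-3})
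have $\sum_n\rho_n<\infty$ in place of $\rho_N\to0$.

In a closed convex game, define the \emph{discrepancy} between two predictions by
\begin{equation}\label{eq:Delta}
  \Delta(\gamma_1,\gamma_2)
  :=
  \sup\left\{
    t\in\bbbr:
    \ln\frac{e^{\lambda_1}+e^{\lambda_2}}{2}-t\in\upperLambda
  \right\}.
\end{equation}
It is non-negative,
because the logarithm is at least $(\lambda_1+\lambda_2)/2\in\upperLambda$.
It is also finite.
Indeed, if some $f$ had $f-t\in\upperLambda$ for all $t$,
every $g\in\bbbr^{\Omega}$ would be the limit
of the superpredictions $\max(g,f-t)$, $t=1,2,\ldots$\,.
By closedness the supremum is attained.
We will compare $\rho$ with $\Delta$ through the conditions
\begin{gather}
  \inf\{\Delta(\gamma_1,\gamma_2):\rho(\gamma_1,\gamma_2)\ge\epsilon\}>0
  \quad\text{for every $\epsilon>0$},
  \label{eq:sep}\\
  \min(\rho,1)\le C\Delta
  \quad\text{for some constant $C$},
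  \label{eq:sep-strong}
\end{gather}
where $\inf\emptyset:=\infty$.

\begin{theorem}\label{thm:main}
  Consider a closed game and a distance $\rho$.
  \begin{enumerate}
  \item[(a)]
    The following are equivalent:
    Sceptic can guarantee (\ref{eq:level-1});
    Sceptic can guarantee (\ref{eq:level-2});
    the game is convex and (\ref{eq:sep}) holds.
  \item[(b)]
    Sceptic can guarantee (\ref{eq:level-3})
    if and only if the game is perfectly mixable and (\ref{eq:sep}) holds.
  \item[(c)]
    The criteria for the strong forms of (\ref{eq:level-2}) and (\ref{eq:level-3})
    are the same, with (\ref{eq:sep-strong}) in place of (\ref{eq:sep}).
  \end{enumerate}
\end{theorem}

\noindent
The proof occupies Sections~\ref{sec:level-2} and~\ref{sec:level-3}.
Whenever a criterion fails,
it gives one strategy for the opponents that defeats every Sceptic.

Part (a) has a quantitative version.
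Set $\Delta_n:=\Delta(\gamma_n^{[1]},\gamma_n^{[2]})$ and
\[
  V_N:=\sum_{n=1}^N\Delta_n,
  \qquad
  Q_N:=\sum_{n=1}^N
  \ln\cosh\frac{\lambda_n^{[1]}(\omega_n)-\lambda_n^{[2]}(\omega_n)}{2}.
\]
The \emph{absolute-loss game} has $\Omega=\Gamma=\bbbr$
and $\ell(\omega,\gamma)=|\omega-\gamma|$.

\begin{proposition}\label{prop:rate}
  Consider a closed convex game
  and a non-decreasing function $\phi:[0,\infty)\to[0,\infty)$.
  \begin{enumerate}
  \item[(a)]
    Suppose that
    \begin{equation}\label{eq:test}
      \int_1^{\infty}\phi(x)x^{-3/2}\,dx<\infty.
    \end{equation}
    Then Sceptic can guarantee that $R_N\ge0$ for all $N$
    and that $R_N\ge\phi(V_N)$ whenever $V_N\ge C_{\phi}$,
    where $C_{\phi}$ depends only on $\phi$.
    The same is true with $Q_N$ in place of $V_N$.
  \item[(b)]
    Nature can guarantee $R_N\le2V_N+1$ for all $N$,
    however the other players move.
  \item[(c)]
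    Suppose that (\ref{eq:test}) fails.
    In the absolute-loss game, let Predictors 1 and 2 always predict $0$ and $1$.
    Then for every strategy for Sceptic there is a sequence of outcomes in $\{0,1\}$
    on which $V_N=Q_N\to\infty$ and $R_N<\phi(V_N)$ infinitely often.
  \end{enumerate}
\end{proposition}

\noindent
For example, the rate $\sqrt{V_N}/(\ln V_N)^{1+\epsilon}$
is attainable in all closed convex games for $\epsilon>0$,
but is not attainable in the absolute-loss game for $\epsilon=0$.
Proposition~\ref{prop:rate} is proved in Section~\ref{sec:level-2}.

The protocol makes sense for any finite number of Predictors,
and then we can ask for a single strategy that deals with all pairs.

\begin{proposition}\label{prop:many}
  Consider a closed game with $m\ge3$ Predictors, a distance $\rho$,
  and any one of the statements (\ref{eq:level-1})--(\ref{eq:level-3}).
  Sceptic can guarantee this statement simultaneously
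  for all pairs $k<l$ of Predictors
  if and only if the game is perfectly mixable and (\ref{eq:sep}) holds.
\end{proposition}

\noindent
This is proved at the end of Section~\ref{sec:level-3}.

\subsection*{Examples of closed games}

Suppose that $\Gamma$ is a topological space,
each $\ell(\omega,\cdot)$ is lower semicontinuous,
and for one outcome $\omega_0$
all the sets $\{\gamma:\ell(\omega_0,\gamma)\le t\}$ are compact.
Then the game is closed.
Indeed, $\ell(\omega_0,\cdot)$ is bounded below,
so $\upperLambda\ne\bbbr^{\Omega}$;
and if $\lambda_i\le f_i\to f$,
the $\gamma_i$ have a cluster point $\gamma$, for which $\lambda\le f$.

The log-loss game, $\ell(\omega,\gamma)=-\ln\gamma(\omega)$,
is closed when $\Gamma$ consists of the positive probability densities
on a complete measure space.
If $\gamma_i\ge e^{-f_i}\to e^{-f}$,
then $\liminf_i\gamma_i$ dominates $e^{-f}$
and has integral at most $1$ by Fatou's lemma.
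It remains to replace it by $e^{-f}$ on the null set where it is infinite,
and to normalize.

\subsection*{Power-loss games}

Let $\Omega=\Gamma$ be $[0,1]$ or $\bbbr$,
let $\ell(\omega,\gamma)=|\omega-\gamma|^r$ with $r>0$,
and let $\rho$ be the Euclidean distance.
These games are closed,
and Theorem~\ref{thm:main} gives the following highest attainable levels.
\begin{center}
  \begin{tabular}{c|ccc}
    $\Omega=\Gamma$ & $r<1$ & $r=1$ & $r>1$\\
    \hline
    $[0,1]$ & none & 2 & 3\\
    $\bbbr$ & none & 2 & 2
  \end{tabular}
\end{center}

To check this, first take $\gamma_1=0$ and $\gamma_2=1$.
The outcomes $0$ and $1$ show that
$(\lambda_1+\lambda_2)/2\notin\upperLambda$ when $r<1$,
and that $M_{1/2}^{\eta}(\lambda_1,\lambda_2)\notin\upperLambda$
when $r=1$ and $\eta>0$.
For $r>1$ and $\Omega=\bbbr$,
the inequality $\lambda\le M_{1/2}^{\eta}(\lambda_1,\lambda_2)$
would give $\lambda\le\min(\lambda_1,\lambda_2)+\eta^{-1}\ln2$.
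Letting $\omega\to\pm\infty$, we would get both $\gamma\ge1$ and $\gamma\le0$.
For $r>1$ and $\Omega=[0,1]$ the game is perfectly mixable,
since $e^{-\eta|x|^r}$ is concave on $[-1,1]$ for $\eta=(r-1)/r$.

For $r\ge1$ the game is convex, and we have to verify (\ref{eq:sep}).
Using the midpoint of two predictions at distance $2h>0$,
we see that their discrepancy is at least $\inf_{u\ge0}F(u,h)$, where
\[
  F(u,h):=\ln\frac{e^{|u-h|^r}+e^{(u+h)^r}}{2}-u^r.
\]
As $e^{|x|^r}$ is strictly convex,
the continuous function $F$ is positive and is non-decreasing in $h$.
For $u\ge h$ we have
\[
  F(u,h)\ge\ln\cosh\frac{(u+h)^r-(u-h)^r}{2}\ge\ln\cosh\frac{(2h)^r}{2}.
\]
So the infimum is positive and non-decreasing in $h$, which gives (\ref{eq:sep}).

For $r=1$ we have $F(u,h)\ge\ln\cosh h$, with equality at $u=h$.
The values of any superprediction at the outcomes $\gamma_1$ and $\gamma_2$
sum to at least $2h$.
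Hence
\begin{equation}\label{eq:absolute}
  \Delta(\gamma_1,\gamma_2)=\ln\cosh\frac{\gamma_1-\gamma_2}{2}.
\end{equation}
In the absolute-loss game Sceptic can therefore guarantee
\[
  \sum_{n=1}^{\infty}\bigl|\gamma_n^{[1]}-\gamma_n^{[2]}\bigr|^2<\infty
  \quad\text{or}\quad
  R_N\to\infty,
\]
and the exponent $2$ cannot be lowered.
Proposition~1 of \cite{DV} gives (\ref{eq:level-1}) for this game.

\subsection*{Finite outcome spaces}

Consider a convex game in which $\Omega$ is finite,
$(\Gamma,\rho)$ is a compact metric space,
and $\ell$ is continuous in $\gamma$.
Then $\Delta$ is continuous,
so (\ref{eq:sep}) says that $\Delta(\gamma_1,\gamma_2)>0$ for $\gamma_1\ne\gamma_2$.
The discrepancy vanishes exactly when the logarithm in (\ref{eq:Delta})
lies on the boundary of $\upperLambda$,
that is, when it minimizes the $P$-expectation over $\upperLambda$
for some probability distribution $P$ on $\Omega$.
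The logarithm equals $(\lambda_1+\lambda_2)/2$ where $\lambda_1=\lambda_2$
and is larger elsewhere.
Thus (\ref{eq:sep}) fails if and only if, for some $P$,
two different predictions minimize the expected loss
and have $P$-almost surely equal losses.

\subsection*{Counterexamples}

Strict convexity does not suffice for level 3, even in a smooth bounded binary game.
Take $\Omega=\{-1,1\}$, $\Gamma=[-1/2,1/2]$,
and $\ell(\omega,\gamma)=\gamma^4-\omega\gamma$.
The mixture $M_{1/2}^{\eta}$ of the predictions $\pm h$
is the constant $h^4-\eta^{-1}\ln\cosh(\eta h)$.
For each $\eta>0$ it is negative when $h>0$ is small,
whereas the two losses of any prediction have a non-negative sum.
So (\ref{eq:level-3}) cannot be guaranteed for any distance.

Closedness cannot simply be omitted from Theorem~\ref{thm:main}.
The absolute-loss game with predictions restricted to the rationals is not convex.
Yet Sceptic attains (\ref{eq:level-2}) in it
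by rounding his $n$th move in the unrestricted game to within $2^{-n}$.

\section{Mixtures of superpredictions}
\label{sec:mixtures}

From now on the game is closed.
We begin with some elementary properties of $M_p^{\eta}(a,b)$ for real $a$ and $b$.
It lies between $a$ and $b$, is non-decreasing in each,
and increases by $t$ when both increase by $t$.
Consequently it changes by at most $1$ when each argument changes by at most $1$.
It tends to $pa+(1-p)b$ as $\eta\to0$.
For $\eta<0$ it is concave in $p$, and so is at least $pa+(1-p)b$.
Direct calculation gives
\begin{gather}
  M_{1/2}^{\eta}(a,b)=\frac{a+b}{2}-\frac1\eta\ln\cosh\frac{\eta(a-b)}{2},
  \label{eq:cosh}\\
  M_q^{\eta}(a+a',b+b')-M_q^{\eta}(a,b)=M_p^{\eta}(a',b'),
  \quad
  p:=\frac{q}{q+(1-q)e^{\eta(a-b)}}.
  \label{eq:increment}
\end{gather}

Nature's strategies will use the following restatement of the definition
of $\upperLambda$:
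if $f\notin\upperLambda$, then for every move of Sceptic
there is an outcome $\omega$ with $\tilde\lambda_n(\omega)>f(\omega)$.

An \emph{$\eta$-gap} is a pair $(f_1,f_2)$ of superpredictions such that
$M_p^{\eta}(f_1,f_2)\notin\upperLambda$ for all $p\in(0,1)$.
The Predictors \emph{play} the gap
if they announce fixed predictions $\gamma_1,\gamma_2$
with $\lambda_1\le f_1$ and $\lambda_2\le f_2$.
Then $\lambda_1\ne\lambda_2$,
since otherwise $\lambda_1\le M_{1/2}^{\eta}(f_1,f_2)$.
In particular, $\rho(\gamma_1,\gamma_2)>0$.

\begin{lemma}\label{lem:gap}
  Let $\eta\ne0$ and $f,g\in\upperLambda$.
  If $M_q^{\eta}(f,g)\notin\upperLambda$ for some $q\in[0,1]$,
  there is an $\eta$-gap $(f_1,f_2)$ with $|f_1-f_2|\le|f-g|$.
\end{lemma}
\begin{proof}
  The set of $q$ with $M_q^{\eta}(f,g)\notin\upperLambda$
  is a non-empty open subset of $(0,1)$.
  Let $(q_1,q_2)$ be one of its components,
  and put $f_k:=M_{q_k}^{\eta}(f,g)\in\upperLambda$.
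  Both functions lie between $f$ and $g$,
  and $M_p^{\eta}(f_1,f_2)=M_{pq_1+(1-p)q_2}^{\eta}(f,g)$.
\end{proof}

The next lemma is a local-to-global principle
in the spirit of the Tietze--Nakajima theorem on locally convex sets.
Its proof uses de Casteljau's scheme of repeated averaging.

\begin{lemma}\label{lem:local}
  If the game is not perfectly mixable,
  then for every $\eta>0$ there is an $\eta$-gap $(f_1,f_2)$ with $|f_1-f_2|\le1$.
\end{lemma}
\begin{proof}
  Suppose there is no such gap for some $\eta>0$.
  By Lemma~\ref{lem:gap},
  the mixture $M_{1/2}^{\eta}$ of two superpredictions
  that differ everywhere by at most $1$ is a superprediction.

  Take arbitrary $f,g\in\upperLambda$ and define, for integers $i$,
  \[
    h_{0,i}:=
    \begin{cases}
      \max(f,g+i) & \text{if $i\le0$},\\
      \max(f-i,g) & \text{if $i\ge0$}.
    \end{cases}
  \]
  Each $h_{0,i}$ dominates $f$ or $g$ and so is a superprediction.
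  Moreover, $|h_{0,i+1}-h_{0,i}|\le1$.
  Put $h_{n+1,i}:=M_{1/2}^{\eta}(h_{n,i},h_{n,i+1})$.
  By induction on $n$, all $h_{n,i}$ are superpredictions
  and $|h_{n,i+1}-h_{n,i}|\le1$.
  Unwinding the recursion gives
  \[
    e^{-\eta h_{2n,-n}}
    =
    \sum_{i=-n}^{n}\binom{2n}{n+i}4^{-n}e^{-\eta h_{0,i}}.
  \]
  For a fixed $\omega$ and all sufficiently large $i$,
  we have $h_{0,-i}(\omega)=f(\omega)$ and $h_{0,i}(\omega)=g(\omega)$.
  The binomial weights are symmetric in $i$, sum to $1$,
  and tend to $0$ for each fixed $i$.
  Therefore $h_{2n,-n}\to M_{1/2}^{\eta}(f,g)$ pointwise,
  and $M_{1/2}^{\eta}(f,g)\in\upperLambda$.

  It follows that there are no $\eta$-gaps at all.
  By Lemma~\ref{lem:gap}, the game is perfectly mixable.
\end{proof}

The logarithm in (\ref{eq:Delta}) is $M_{1/2}^{-1}(\lambda_1,\lambda_2)$.
Our last lemma lets us change both of its parameters.
We will need the inequality
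\begin{equation}\label{eq:scale}
  \ln\cosh(y/s)\ge s^{-2}\ln\cosh y,
  \qquad s\ge1,\ y\in\bbbr.
\end{equation}
It follows by integrating $\tanh(y/s)\ge s^{-1}\tanh y$,
which holds for $y\ge0$ by concavity.

\begin{lemma}\label{lem:compare}
  Let the game be convex, let $\gamma_1,\gamma_2\in\Gamma$ and $p\in[0,1]$,
  and abbreviate $M_p^{\eta}(\lambda_1,\lambda_2)$ to $M_p^{\eta}$.
  \begin{enumerate}
  \item[(a)]
    If $v:\Omega\to[0,\infty)$ and $M_{1/2}^{-1}-v\in\upperLambda$,
    then for all $s\ge1$
    \[
      M_p^{-1/s}-\frac{2\min(p,1-p)}{s}\,v\in\upperLambda.
    \]
  \item[(b)]
    If $t\in\bbbr$ and $M_p^{-1}-t\in\upperLambda$,
    then $t\le2\Delta(\gamma_1,\gamma_2)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a), assume by symmetry that $p\le1/2$, and put $c:=2p/s$.
  Concavity in $p$, (\ref{eq:cosh}), and (\ref{eq:scale}) give
  \begin{equation}\label{eq:pointwise}
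    \begin{split}
      M_p^{-1/s}
      &\ge
      2pM_{1/2}^{-1/s}+(1-2p)\lambda_2\\
      &\ge
      p\lambda_1+(1-p)\lambda_2+c\ln\cosh\frac{\lambda_1-\lambda_2}{2}.
    \end{split}
  \end{equation}
  Using (\ref{eq:cosh}) again, we obtain
  \[
    M_p^{-1/s}-cv
    \ge
    c\bigl(M_{1/2}^{-1}-v\bigr)
    +\Bigl(p-\frac c2\Bigr)\lambda_1
    +\Bigl(1-p-\frac c2\Bigr)\lambda_2.
  \]
  The right-hand side is a convex combination of superpredictions.

  For (b), concavity in $p$ gives
  $M_{1/2}^{-1}-t/2\ge\frac12(M_p^{-1}-t)+\frac12M_{1-p}^{-1}$.
  Here $M_{1-p}^{-1}\ge(1-p)\lambda_1+p\lambda_2$ is a superprediction,
  so $M_{1/2}^{-1}-t/2\in\upperLambda$.
\end{proof}

\section{Level 1 and level 2 Jeffreys theorems}
\label{sec:level-2}

We first prove Proposition~\ref{prop:rate}.
Sceptic's strategy will be an average over scales $s$.
At scale $s$ he gains at a rate proportional to the discrepancy
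for as long as the Predictors' total losses stay within $s$ of each other.
If they move further apart,
he is ahead of the worse Predictor by an amount of order $s$,
and he keeps this lead by copying that Predictor.

\begin{proof}[Proof of Proposition~\ref{prop:rate}(a)]
  Let $v_n$ be the constant $\Delta_n$ if we are dealing with $V_N$,
  and the function $\ln\cosh((\lambda_n^{[1]}-\lambda_n^{[2]})/2)$
  if we are dealing with $Q_N$.
  In both cases $v_n\ge0$ and
  $M_{1/2}^{-1}(\lambda_n^{[1]},\lambda_n^{[2]})-v_n\in\upperLambda$.
  Put $W_N:=\sum_{n\le N}v_n(\omega_n)$ and $D_N:=L_N^{[1]}-L_N^{[2]}$.

  Fix $s\ge1$, and let $\tau\le\infty$ be the first $n$ with $|D_n|>s$.
  For $n\le\tau$ define
  \[
    g_{n,s}:=M_{p_n}^{-1/s}\bigl(\lambda_n^{[1]},\lambda_n^{[2]}\bigr)-\frac{v_n}{2s},
    \qquad
    p_n:=\frac{1}{1+e^{-D_{n-1}/s}}.
  \]
  Since $\min(p_n,1-p_n)\ge1/(1+e)>1/4$,
  Lemma~\ref{lem:compare}(a) shows that $g_{n,s}\in\upperLambda$.
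  For $n>\tau$ define $g_{n,s}:=\lambda_n^{[k]}$,
  where Predictor $k$ has the larger total loss at time $\tau$.
  In either case Sceptic knows $g_{n,s}$ when he makes his $n$th move.

  Let $X_{N,s}:=\sum_{n\le N}g_{n,s}(\omega_n)$.
  For $N\le\tau$, identity (\ref{eq:increment}) gives
  $X_{N,s}=M_{1/2}^{-1/s}(L_N^{[1]},L_N^{[2]})-W_N/(2s)$, that is,
  \[
    \max\bigl(L_N^{[1]},L_N^{[2]}\bigr)-X_{N,s}
    =
    s\ln\frac{2}{1+e^{-|D_N|/s}}+\frac{W_N}{2s}.
  \]
  Both terms on the right are non-negative,
  and at $N=\tau$ the first exceeds $s\ln(2/(1+e^{-1}))>s/3$.
  After time $\tau$ the difference $L_N^{[k]}-X_{N,s}$ does not change.
  So for all $N$
  \begin{equation}\label{eq:one-scale}
    \max\bigl(L_N^{[1]},L_N^{[2]}\bigr)-X_{N,s}
    \ge
    \frac13\min\left(\frac{W_N}{s},s\right).
  \end{equation}

  We now average over $s=2^j$.
  Since
  \[
    2^{-j-1}\phi(4^{j+1})\le\int_{4^{j+1}}^{4^{j+2}}\phi(x)x^{-3/2}\,dx,
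  \]
  condition (\ref{eq:test}) allows us to choose $j_0\ge1$
  and non-negative weights $w_0,w_1,\ldots$ with sum $1$
  such that $w_j=3\cdot2^{-j}\phi(4^{j+1})$ for all $j\ge j_0$.
  All $g_{n,s}$ lie between $\min(\lambda_n^{[1]},\lambda_n^{[2]})-v_n$
  and $\max(\lambda_n^{[1]},\lambda_n^{[2]})$.
  Hence $g_n:=\sum_jw_jg_{n,2^j}$ is a real-valued pointwise limit
  of finite convex combinations of superpredictions,
  and $g_n\in\upperLambda$.
  Sceptic chooses $\tilde\lambda_n\le g_n$.
  By (\ref{eq:one-scale}),
  \[
    R_N\ge\frac13\sum_{j=0}^{\infty}w_j\min\bigl(2^{-j}W_N,2^j\bigr)\ge0.
  \]
  If $4^j\le W_N<4^{j+1}$ with $j\ge j_0$,
  the $j$th term alone gives $R_N\ge\phi(4^{j+1})\ge\phi(W_N)$.
  So we can take $C_{\phi}:=4^{j_0}$.
\end{proof}

\begin{remark}
  The statement about $Q_N$ does not need closedness.
  In that case (\ref{eq:pointwise}) shows that each $g_{n,s}$, and therefore $g_n$,
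  dominates a convex combination of $\lambda_n^{[1]}$ and $\lambda_n^{[2]}$.
  Thus in every convex game Sceptic can guarantee that
  $\sum_n(\lambda_n^{[1]}(\omega_n)-\lambda_n^{[2]}(\omega_n))^2<\infty$
  or $R_N\to\infty$.
  This raises the concluding result of \cite{DV}
  from level 1 to the strong form of level 2.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:rate}(b)]
  By (\ref{eq:increment}),
  the increment of $M_{1/2}^{-1}(R_n^{[1]},R_n^{[2]})$ at step $n$ is
  \[
    M_p^{-1}\bigl(\lambda_n^{[1]},\lambda_n^{[2]}\bigr)(\omega_n)
    -\tilde\lambda_n(\omega_n),
  \]
  where $p$ is determined by the earlier steps.
  By Lemma~\ref{lem:compare}(b),
  Nature can make this less than $2\Delta_n+2^{-n-2}$.
  Then
  \[
    R_N\le M_{1/2}^{-1}\bigl(R_N^{[1]},R_N^{[2]}\bigr)+\ln2
    \le2V_N+\tfrac14+\ln2
    \le2V_N+1.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}(c)]
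  For outcomes in $\{0,1\}$, (\ref{eq:absolute}) gives $V_N=Q_N=cN$
  with $c:=\ln\cosh(1/2)$.
  The difference $D_N=L_N^{[1]}-L_N^{[2]}$ has increments $2\omega_N-1$.
  Fix Sceptic's strategy.
  It suffices to show that every finite binary sequence
  has a proper extension at the end of which $R_N<\phi(cN)$.

  Suppose some sequence has no such extension.
  After lengthening it, we may assume that its length $n$ satisfies $D_n=1$,
  and that $R_N\ge\phi(cN)$ for all $N\ge n$ on every continuation.
  Continue it by fair coin tosses,
  and let $T$ be the number of tosses until $D$ first reaches $0$.
  At each step Predictor 1 has expected loss $1/2$
  and Sceptic has expected loss at least $1/2$,
  so $R^{[1]}$ is a supermartingale.
  Up to time $n+T$ it coincides with $R$, and so is non-negative.
  Since $T$ is almost surely finite, Fatou's lemma gives
  \[
    \mathbb{E}\,\phi(cT)\le\mathbb{E}\,R_{n+T}^{[1]}\le R_n^{[1]}<\infty.
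  \]
  But $\mathbb{P}(T=2j-1)=\frac{1}{2j-1}\binom{2j}{j}4^{-j}$
  (see \cite{F}, Section~III.7), which is of order $j^{-3/2}$.
  As $\phi$ is non-decreasing and (\ref{eq:test}) fails,
  $\mathbb{E}\,\phi(cT)=\infty$, a contradiction.
\end{proof}

\subsection*{The criterion for levels 1 and 2}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), and of (c) for level 2]
  In a convex game, Proposition~\ref{prop:rate}(a) with $\phi(x)=x^{1/3}$
  lets Sceptic guarantee
  \begin{equation}\label{eq:dichotomy}
    \sum_{n=1}^{\infty}\Delta_n<\infty
    \quad\text{or}\quad
    R_N\to\infty.
  \end{equation}
  Under (\ref{eq:sep}) this implies (\ref{eq:level-2}) and hence (\ref{eq:level-1}).
  Under (\ref{eq:sep-strong}) it implies the strong form of (\ref{eq:level-2}).

  Suppose that the game is not convex,
  so that $qf+(1-q)g\notin\upperLambda$ for some $f,g\in\upperLambda$ and $q\in(0,1)$.
  By closedness, $M_q^{\eta}(f,g)\notin\upperLambda$ for some $\eta<0$.
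  Lemma~\ref{lem:gap} provides an $\eta$-gap,
  which the Predictors play at every step.
  Then $\rho_n$ is a positive constant,
  and by monotonicity $M_p^{\eta}(\lambda_1,\lambda_2)\notin\upperLambda$
  for all $p\in(0,1)$.
  By (\ref{eq:increment}),
  Nature can make $M_{1/2}^{\eta}(R_n^{[1]},R_n^{[2]})$ decrease at every step.
  So $R_N\le|\eta|^{-1}\ln2$ for all $N$, and (\ref{eq:level-1}) fails.

  Now let the game be convex,
  and let Nature follow Proposition~\ref{prop:rate}(b).
  If (\ref{eq:sep}) fails for some $\epsilon$,
  the Predictors can arrange $\rho_n\ge\epsilon$ and $\Delta_n\le2^{-n}$ for all $n$.
  Then $R_N\le3$, and (\ref{eq:level-1}) fails.
  If (\ref{eq:sep-strong}) fails, there is for each $j\ge1$ a pair of predictions
  for which $r_j:=\min(\rho,1)>2^j\Delta$.
  The Predictors announce these pairs in turn,
  repeating the $j$th one $\lceil1/r_j\rceil\le2/r_j$ times.
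  Then $\sum_n\rho_n=\infty$ and $\sum_n\Delta_n\le2$,
  so the strong form of (\ref{eq:level-2}) fails.
\end{proof}

\section{Level 3 Jeffreys theorems}
\label{sec:level-3}

The sufficiency of our conditions for level 3
follows by the argument of \cite{DV}, Proposition~5, which we recall.
It uses the Aggregating Algorithm (\cite{V01}, Subsection~2.1).
Let the game be perfectly mixable with parameter $\eta$.
Consider at most countably many experts,
with positive weights $w_i$ summing to $1$ and total losses $L_N^{(i)}$,
who make finitely many different predictions at each step.
The increments of $-\eta^{-1}\ln\sum_iw_i\exp(-\eta L_N^{(i)})$
are superpredictions as functions of $\omega_N$,
so Sceptic can guarantee
\begin{equation}\label{eq:AA}
  \tilde L_N\le L_N^{(i)}+\eta^{-1}\ln(1/w_i)
  \quad\text{for all $i$ and $N$}.
\end{equation}

For $j\ge1$ and $k\in\{1,2\}$, let expert $(j,k)$ have weight $2^{-j-1}$.
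He follows a fixed strategy guaranteeing (\ref{eq:dichotomy})
until his advantage over Predictor $k$ exceeds $j^2$,
and copies that Predictor afterwards.
If $\sum_n\Delta_n=\infty$, there is a $k$ for which every expert $(j,k)$
eventually switches.
By (\ref{eq:AA}), $\liminf_NR_N^{[k]}\ge j^2-\eta^{-1}(j+1)\ln2$ for every $j$,
so $R_N^{[k]}\to\infty$.
This gives (\ref{eq:level-3}) under (\ref{eq:sep}),
and its strong form under (\ref{eq:sep-strong}).

\begin{remark}
  The lower Hellinger distance of \cite{DV} is $4H$, where
  $H:=\sup\{t:(\lambda_1+\lambda_2)/2-t\in\upperLambda\}$.
  In a perfectly mixable game we may take $\eta\le1$, and then
  \[
    \frac{\eta}{1+\eta}\Delta\le H\le\Delta.
  \]
  The upper bound is clear.
  For the lower one, put $\bar\lambda:=(\lambda_1+\lambda_2)/2$
  and $u:=\ln\cosh((\lambda_1-\lambda_2)/2)$.
  By (\ref{eq:cosh}) and (\ref{eq:scale}),
  both $\bar\lambda-\eta u$ and $\bar\lambda+u-\Delta$ are superpredictions,
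  and we average them with weights proportional to $1$ and $\eta$.
  Thus the positive statements about level 3 are essentially those of \cite{DV},
  and Theorem~\ref{thm:main} shows that they cannot be extended
  to any other closed game or distance.
\end{remark}

\subsection*{Games that are not perfectly mixable}

Level 3 is not a regret bound,
since Sceptic may fall arbitrarily far behind one Predictor
provided he outruns the other.
To defeat him, the opponents must hold down both advantages
while continuing to disagree.
The next two lemmas provide their moves.
Each can be applied after any finite history.

\begin{lemma}\label{lem:step}
  If the game is not perfectly mixable, there is $\rho_*>0$
  with the following property.
  For all $k\in\{1,2\}$ and $\epsilon\in(0,1]$,
  the opponents can play one step at which $\rho_n=\rho_*$,
  $R^{[k]}$ increases by at most $\epsilon$,
  and $R^{[3-k]}$ increases by at most $2$.
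\end{lemma}
\begin{proof}
  The Predictors play a fixed $1$-gap $(f_1,f_2)$ with $|f_1-f_2|\le1$,
  which exists by Lemma~\ref{lem:local}.
  This determines $\rho_*$.
  The mixture $M_p^1(f_1,f_2)$ converges uniformly
  to $f_1$ as $p\to1$ and to $f_2$ as $p\to0$.
  So it dominates $f_k-\epsilon$ for some $p\in(0,1)$,
  and hence $f_k-\epsilon\notin\upperLambda$.
  Nature chooses $\omega_n$ with $\tilde\lambda_n(\omega_n)>f_k(\omega_n)-\epsilon$.
  Then also $\tilde\lambda_n(\omega_n)>f_{3-k}(\omega_n)-2$.
\end{proof}

\begin{lemma}\label{lem:descent}
  Suppose the game is not perfectly mixable.
  For all $k\in\{1,2\}$, $\epsilon\in(0,1]$, and $K>0$,
  the opponents can play a finite block of steps over which
  $R^{[k]}$ increases by at most $\epsilon$
  and at least one of $R^{[1]}$ and $R^{[2]}$ decreases by at least $K$.
\end{lemma}
\begin{proof}
  By symmetry let $k=1$.
  Put $\theta:=\epsilon/(2K+4)$ and, for $\eta>0$,
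  \[
    U(x):=\frac1\eta\ln\bigl(1-\theta+\theta e^{\eta x}\bigr),
    \quad\text{so that}\quad
    M_{1-\theta}^{\eta}(a,b)=a-U(a-b).
  \]
  The function $U$ is continuous and increasing, with $U(0)=0$.
  As $\eta\downarrow0$, we have $U(K+2)\to\epsilon/2$
  and $U(-\infty)=\eta^{-1}\ln(1-\theta)\to-\infty$.
  Fix $\eta$ so small that $U(K+2)\le\epsilon$
  and $U(x_*)=-K$ for some $x_*<0$.

  Throughout the block the Predictors play an $\eta$-gap $(f_1,f_2)$
  with $|f_1-f_2|\le1$, given by Lemma~\ref{lem:local}.
  Number the steps from the start of the block and set
  \[
    a_n:=\sum_{i=1}^n(f_1-\tilde\lambda_i)(\omega_i),
    \qquad
    b_n:=\sum_{i=1}^n(f_2-\tilde\lambda_i)(\omega_i),
    \qquad
    x_n:=a_n-b_n.
  \]
  The increases in $R^{[1]}$ and $R^{[2]}$ are at most $a_n$ and $b_n$, respectively,
  and $|x_n-x_{n-1}|\le1$.
  The block ends at the first $n$ for which $a_n\le-K$ or $x_n\ge K+1$.

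  Let $I:=[x_*,K+1]$ and $p(x):=(1-\theta)/(1-\theta+\theta e^{\eta x})$.
  There is $\delta>0$ such that
  \begin{equation}\label{eq:margin}
    M_{p(x)}^{\eta}(f_1,f_2)+\delta\notin\upperLambda
    \quad\text{for all $x\in I$}.
  \end{equation}
  Otherwise, compactness of $I$ and closedness of the game would give $x\in I$
  with $M_{p(x)}^{\eta}(f_1,f_2)\in\upperLambda$,
  which is impossible for a gap.

  By (\ref{eq:increment}), the increment of $a_n-U(x_n)$ at step $n$ is
  \[
    M_{p(x_{n-1})}^{\eta}(f_1,f_2)(\omega_n)-\tilde\lambda_n(\omega_n).
  \]
  Whenever $x_{n-1}\in I$, Nature uses (\ref{eq:margin})
  to make it less than $-\delta$.
  Thus, if $x_0,\ldots,x_{n-1}\in I$, we have $x_n\le K+2$ and
  \begin{equation}\label{eq:descent}
    a_n\le U(x_n)-n\delta\le\epsilon-n\delta.
  \end{equation}
  If the block does not end at step $n$,
  then $x_n<K+1$ and $U(x_n)\ge a_n>-K$, so $x_n\in I$.
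  Since $x_0=0\in I$, induction shows that (\ref{eq:descent}) holds
  at every step of the block.
  In particular, the block lasts at most $\lceil(K+\epsilon)/\delta\rceil$ steps.
  At its last step $a_n\le\epsilon$, and either $a_n\le-K$ or
  \[
    b_n=a_n-x_n\le\epsilon-K-1\le-K.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), and of (c) for level 3]
  Sufficiency was shown above.
  The necessity of (\ref{eq:sep}), or of (\ref{eq:sep-strong}) for the strong form,
  is inherited from level 2.
  It remains to show that the opponents can violate (\ref{eq:level-3})
  in a game that is not perfectly mixable.

  They play in rounds $j=1,2,\ldots$,
  keeping an index $k$ that is initially $1$.
  Round $j$ consists of the step from Lemma~\ref{lem:step}
  followed by the block from Lemma~\ref{lem:descent},
  both with the current $k$ and with $\epsilon=2^{-j}$.
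  For the block they take $K>0$ larger than both advantages at its start.
  Over the round $R^{[k]}$ increases by at most $2^{1-j}$,
  and at its end $\min(R^{[1]},R^{[2]})\le0$.
  If $R^{[k]}\le0$ at that point, they replace $k$ by $3-k$;
  otherwise they keep it.

  Every round contains a step with $\rho_n=\rho_*$, so $\rho_n\not\to0$.
  If $k$ changes infinitely often,
  each of the two advantages is non-positive infinitely often.
  If $k$ is eventually constant,
  then $R^{[k]}$ is bounded above at the ends of rounds,
  because $\sum_j2^{1-j}<\infty$.
  At the ends of all late rounds it is also positive, so $R^{[3-k]}\le0$ there.
  In both cases neither advantage tends to infinity.
\end{proof}

\subsection*{More than two Predictors}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
  Let the game be perfectly mixable and let (\ref{eq:sep}) hold.
  Theorem~\ref{thm:main}(b) gives a level 3 strategy for each pair of Predictors.
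  By (\ref{eq:AA}), Sceptic can keep his loss within an additive constant
  of the smallest of the losses of these finitely many strategies.
  This guarantees level 3, and so all three levels, for every pair.

  Conversely, suppose Sceptic can guarantee level 1 for every pair.
  Letting the extra Predictors copy Predictor 2,
  we see from Theorem~\ref{thm:main}(a) that the game is convex
  and (\ref{eq:sep}) holds.
  If the game is not perfectly mixable,
  the opponents play the following rounds $j=1,2,\ldots$,
  always using $k=1$ and $\epsilon=2^{-j}$.

  A round begins with the block from Lemma~\ref{lem:descent}.
  Predictors 1 and 2 both take the first role in that lemma,
  the others take the second,
  and $K>0$ exceeds the current values of $R^{[2]}$ and $R^{[3]}$.
  After the block, $\min(R^{[2]},R^{[3]})\le0$.
  The round ends with the step from Lemma~\ref{lem:step},
  in which Predictor 1 takes the first role and all the others take the second.

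  Over round $j$ the advantage $R^{[1]}$ increases by at most $2^{1-j}$.
  So at the last step $N$ of every round
  \[
    R_N^{[1]}\le2,
    \qquad
    \min\bigl(R_N^{[2]},R_N^{[3]}\bigr)\le2,
  \]
  while $\rho(\gamma_N^{[1]},\gamma_N^{[2]})=\rho(\gamma_N^{[1]},\gamma_N^{[3]})=\rho_*$.
  Level 1 therefore fails for at least one of the pairs $(1,2)$ and $(1,3)$,
  a contradiction.
\end{proof}

\end{document}
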